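# Interest Suppression Is Information-Theoretically Optimal for Network-Wide Delay Guarantees in Symmetric Named Data Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A router in Named Data Networking (NDN) suppresses an Interest when another for the same name is pending, so that one Data Packet serves many requests. The scaled Virtual Interest Packet (VIP) framework imitates this effect with free parameters, but leaves open how much suppression can deliver. We answer this question exactly for worst-case delay guarantees. Each node in a fixed set of consumers may request any object at any time, and each object has a deadline, or lifetime, common to all consumers. We assume that hop latency is negligible and that every link touching a non-consumer has equal capacity in both directions. The topology, caches, sources and lifetimes are otherwise arbitrary.

We characterize the achievable object sizes and lifetimes by a linear program, and prove that static uncoded caching with periodic suppressed Interests achieves all of them. The converse covers nonlinear coding across objects, coded and time-varying caches, and advance knowledge of requests. We also give an approximate converse for random arrivals and a scaled VIP algorithm that constructs the forwarding and caching policy. Examples show that coding can help if the symmetry, the common lifetimes, the common consumer set or the worst-case requirement is dropped.

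**Keywords:** named data networking, interest suppression, forwarding, caching, network coding, capacity region

## 1. Introduction

Much of the traffic in a modern network is the same content sent to many users. Named Data Networking (NDN) [1] is designed around this fact. A user asks for content by name, and any node holding a copy may answer.

A request travels as an *Interest Packet*, and the answer retraces its path as a *Data Packet*. Two mechanisms remove redundant traffic. The *Content Store* of a node caches data for later requests. The *Pending Interest Table* (PIT) records unanswered Interests, suppresses further Interests for the same name, and replicates the returning Data Packet.

The VIP framework [2] controls forwarding and caching jointly through counters in a virtual plane. These counters do not account for suppression. Lai, Qiu, Bian, Cui and Yeh [3] therefore divide the virtual arrivals for object $k$ at node $n$ by a parameter $\theta_n^k\ge1$. They characterize the resulting virtual stability region and report lower delay in simulation.

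That region grows with the parameters, so it does not say what the actual network can do. With a finite catalog, suppression can serve any request rate if users wait long enough. The real limit is on delay, and there are two obstacles to finding it. First, suppressed traffic follows multicast trees, which must be chosen together with the cache contents. Second, a fundamental limit must also apply to mechanisms other than suppression. Coding beats replication in multicast networks [4], in cache networks [5], and even in undirected networks [6, 7].

We overcome both obstacles for *network-wide guarantees*, under which every request for object $k$, from any consumer and under any request pattern, is served within $d_k$ slots. We assume negligible hop latency and symmetric links at non-consumers. Theorem 1 gives the exact region of such guarantees over all policies, and shows that suppression and static uncoded caching attain it. Theorem 2 shows that little changes under random arrivals with rare misses, provided requests are frequent on the time scale of a lifetime. Theorem 3 shows that a VIP algorithm, with counts scaled by lifetimes, attains the region up to any desired capacity margin.

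Two special cases of Theorem 1 are known. With one source and one lifetime, a cache acts as an extra link from the source, and the result follows from the arborescence packing theorems of Edmonds [8] and of Bang-Jensen, Frank and Jackson [9]. The absence of a multicast coding gain in bidirected networks appears in [10]. For one link without a cache, the converse is essentially the bound of Engebretsen and Sudan [11] for harmonic broadcasting. Conditioning on messages in order of urgency is also central to priority encoding [12] and multilevel diversity coding [13]. In [14, 15], coded caching with deadlines is studied on a shared link. In [16], constant-factor guarantees are obtained for general networks with caches at the receivers. To our knowledge, no earlier result gives an exact region for arbitrary topologies with both caches and multiple deadlines.

Our proof uses Edmonds' dual construction for arborescences [17], with growing sets in the manner of [18]. The new steps are a single family of cuts that serves every source and lifetime at once, and an entropy inequality that charges each cache only once across that family. The algorithm uses per-link virtual queues as in [19] and the drift-plus-penalty method [20].

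## 2. Network Model

The network is a connected directed graph $\mathcal G=(\mathcal N,\mathcal L)$ with $N$ nodes, in which every link has a reverse link. Link $(a,b)$ carries $C_{ab}>0$ bits of data per slot, and node $n$ has a cache of $L_n\ge0$ bits. Requests arrive at a nonempty set $\mathcal R\subseteq\mathcal N$ of *consumers*. The other nodes are *relays*. We assume throughout that

$$C_{ab}=C_{ba}\quad\text{whenever $a$ or $b$ is a relay.}\tag{1}$$

Thus any consumer set is allowed when all links are symmetric, and any capacities are allowed when all nodes are consumers.

There are $K$ objects $W_1,\dots,W_K$, which are independent uniform strings of $D_1,\dots,D_K$ bits. Object $k$ resides permanently at a node $src(k)$, outside its cache. Relays may be sources and may have caches. At the start of slot $t$, consumer $n$ receives $A_n^k(t)$ requests for object $k$. Each must be served by the end of slot $t+d_k-1$, where the positive integer $d_k$ is the *lifetime* of the object. Interests use no capacity. Unlike [2, 3], we do not limit cache read rates or the links that an object may use.

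We allow a very general class of policies. Let $U$ consist of the entire request pattern, past and future, together with any shared randomness. It is independent of the objects. Every function below may depend on $U$ and $t$.

- The cache content of node $n$ at the start of slot $t$ is $Z_n(t)$. The initial contents are arbitrary functions of the objects.
- A slot has finitely many communication rounds. In each round, a node sends functions of $Z_n(t)$, its own source objects, and the messages it received earlier in the slot. At the end of the slot, it computes $Z_n(t+1)$ from the same data.
- The list of messages sent on $(a,b)$ in slot $t$ is $X_{ab}(t)$. Given $U$, it takes at most $2^{C_{ab}}$ values, and $Z_n(t)$ takes at most $2^{L_n}$ values.

The *view* of node $n$ over $h$ slots from $t$ consists of $U$, $Z_n(t)$, the source objects of $n$, and all messages entering $n$ in slots $t,\dots,t+h-1$. A user who requests object $k$ at $n$ in slot $t$ estimates $W_k$ from the view over $d_k$ slots from $t$. A user's memory is not available to the network or to other users.

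**Definition 1.** A pair $(\mathbf D,\mathbf d)$ of nonnegative real sizes and lifetimes is *achievable* if the following holds for every $\epsilon\in(0,1)$ and all large $\nu$. With capacities $\nu C_{ab}$, cache sizes $\nu L_n$ and objects of $\lceil(1-\epsilon)\nu D_k\rceil$ bits, some policy serves each request with error probability at most $\epsilon$ under every request pattern. The *lifetime region* $\Lambda$ is the set of achievable pairs.

## 3. Suppression Framework

We now describe policies that use only the mechanisms of NDN. A *forest* for object $k$ is a pair $(\mathcal B,\mathcal F)$. Here $\mathcal B\subseteq\mathcal N\setminus\{src(k)\}$ is a set of caching nodes. The link set $\mathcal F$ forms node-disjoint trees, directed away from the roots $\mathcal B\cup\{src(k)\}$, that together contain every consumer.

A *forest policy* divides each object into parts and gives each part a forest $(\mathcal B,\mathcal F)$ and an integer period $\theta\ge1$. The nodes of $\mathcal B$ cache the part permanently. The part is cut into $\theta$ equal chunks, and chunk number $t\bmod\theta$ is *due* in slot $t$. If a user at a consumer lacks the due chunk, that consumer sends one Interest for it toward its root. The PITs suppress duplicates, and the chunk returns along $\mathcal F$.

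Whatever the requests are, a part of size $z$ then uses $z$ bits in each cache of $\mathcal B$ and at most $z/\theta$ bits per slot on each link of $\mathcal F$. Every user receives it within $\theta$ slots.

For $S\subseteq\mathcal N$, let $in(S)$ be the set of links entering $S$.

**Theorem 1 (Lifetime Region).** *In the model of Section 2, under (1), the following are equivalent.*

*(a) $(\mathbf D,\mathbf d)\in\Lambda$.*

*(b) $(\mathbf D,\mathbf d)$ is achievable with zero error by forest policies in which every part of object $k$ has period $d_k$.*

*(c) There are flow variables $x_{ab}^k\ge0$ and storage variables $s_n^k\ge0$ such that*

$$\sum_k x_{ab}^k\le C_{ab}\ \ \forall (a,b)\in\mathcal L,\qquad \sum_k s_n^k\le L_n\ \ \forall n\in\mathcal N,\tag{2}$$

*and, for every $k$ and every set $S$ that contains a consumer but not $src(k)$,*

$$\sum_{n\in S}s_n^k+d_k\sum_{(a,b)\in in(S)}x_{ab}^k\ \ge\ D_k .\tag{3}$$

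*Proof.* See Appendix A. ∎

Inequality (3) says that what $S$ stores of an object, plus what it can import within one lifetime, must cover the object. For given lifetimes, (2)–(3) is a linear program whose constraints can be separated by minimum cuts. Membership in $\Lambda$ is therefore decidable in polynomial time. The substance of the theorem is that (c) is necessary even when caches and packets mix objects, and sufficient without any mixing.

The policies in (b) need little splitting. The proof obtains the part sizes as a nonnegative solution of $K$ equations and $|\mathcal L|+N$ inequalities. In a basic solution, all but at most $|\mathcal L|+N$ objects use a single forest.

The theorem also gives VIP scaling an operational meaning. If $\lambda$ requests per slot for object $k$ rely on a link, that link carries at most $1/d_k$ copies per slot. Heavy demand is thus scaled down by a factor of about $\lambda d_k$. The moving-average rule of [3], which sets the factor near $\lambda$, corresponds to a lifetime of one slot.

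**Remark 1.** Suppose that each hop takes one slot. A forest policy can then be pipelined. For the chunk due in slot $t$, a node at depth $j\ge1$ forwards its Interest in slot $t+N-1-j$ and receives the data in slot $t+N-2+j$. Link loads are unchanged, and fewer than $2N$ slots are added to each lifetime. The converse applies with $L_n$ increased by $\sum_aC_{an}$, which accounts for the packets received in the previous slot.

Next we relax the guarantee. As in [2, 3], let each process $A_n^k(t)$ be i.i.d. over time. Put $q_n^k=\Pr[A_n^k(t)\ge1]$, and assume $q^k\triangleq\min_{n\in\mathcal R}q_n^k>0$. Slot $t$ is *missed* for $(n,k)$ if a request for $k$ made at $n$ in that slot is not served correctly within $d_k$ slots.

**Theorem 2 (Random Arrivals).** *Assume (1), and let $0<\eta<1$. Suppose that, under some policy, the expected fraction of missed slots among the first $T$ has limit superior at most $\eta q_n^k$ for every $n\in\mathcal R$ and every $k$. Then $(\mathbf D',\mathbf d')\in\Lambda$, where*

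$$D_k'=\Big(\big(1-2\eta-\eta\ln\tfrac1\eta\big)D_k-1\Big)^+,\qquad d_k'=d_k-1+\Big\lceil\frac{\ln(1/\eta)}{q^k}\Big\rceil .$$

*Proof.* See Appendix B. ∎

Here $(x)^+=\max(x,0)$. For large objects with $\eta$ small and $q^kd_k\gg\ln(1/\eta)$, a forest policy therefore nearly matches any policy designed for the given arrival statistics, and it never misses a request.

## 4. Lifetime Optimal VIP Control

We now construct the forests in a virtual plane. Given link prices $c_{ab}\ge0$ and cache prices $p_n\ge0$, let $\ell(a,b)$ be the least price of a directed path from $a$ to $b$. For object $k$, period $\theta$ and consumer $v$, define

$$\pi_v=\min\Big\{\ell(src(k),v),\ \min_{m\in\mathcal N}\big(\theta p_m+\ell(m,v)\big)\Big\}.\tag{4}$$

A *supply plan* for a set of consumers gives each member $v$ either no parent, at cost $\pi_v$, or a parent $u$ in the set, at cost $\ell(u,v)$. The parent relation must be acyclic. Let $\Phi_k(\theta)$ be the least cost of a supply plan for $\mathcal R$. Finding it is a minimum arborescence problem on $|\mathcal R|+1$ vertices, which takes polynomial time [17].

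An optimal plan yields a forest. Cache the object at the nodes $m$ used in (4), replace each connection by a shortest path, and keep a breadth-first forest grown from the caches and the source. The result satisfies

$$\sum_{(a,b)\in\mathcal F}c_{ab}+\theta\sum_{n\in\mathcal B}p_n\ \le\ \Phi_k(\theta).\tag{5}$$

The algorithm takes a finite set $\Theta^k$ of permitted periods and a measured demand $\lambda^k\ge0$ for each object. It also takes a weight $\omega\ge0$ and a number $M$ of iterations.

**Algorithm 1 (Lifetime-Scaled Forwarding and Caching).** Keep a VIP count $V_{ab}$ for each link and $V_n$ for each node with $L_n>0$, all initially zero. In iteration $i=1,\dots,M$, set $c_{ab}=V_{ab}/C_{ab}$ and $p_n=V_n/L_n$, with $p_n=\infty$ if $L_n=0$.

**Scaling:** For each object $k$, choose

$$\theta^k(i)\in\arg\min_{\theta\in\Theta^k}\Big\{\omega\lambda^k\theta+\frac{D_k\Phi_k(\theta)}{\theta}\Big\}.\tag{6}$$

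**Forwarding and caching:** Let $(\mathcal B^k(i),\mathcal F^k(i))$ be a forest satisfying (5) for this period. Update the counts by

$$\begin{aligned}V_{ab}&\leftarrow\Big(V_{ab}+\sum_k\frac{D_k\mathbf 1[(a,b)\in\mathcal F^k(i)]}{\theta^k(i)\,C_{ab}}-1\Big)^+,\\ V_n&\leftarrow\Big(V_n+\sum_k\frac{D_k\mathbf 1[n\in\mathcal B^k(i)]}{L_n}-1\Big)^+.\end{aligned}\tag{7}$$

In the actual plane, divide each object into $M$ equal parts. Part $i$ uses the forest and period of iteration $i$.

The algorithm keeps one count per resource, whatever the catalog size. Each count is updated locally, but the forests require a network-wide computation, unlike backpressure. Let $\bar D=\sum_kD_k$ and

$$B=\frac12\sum_{(a,b)\in\mathcal L}\max\Big(1,\frac{\bar D}{C_{ab}}\Big)^2+\frac12\sum_{n:L_n>0}\max\Big(1,\frac{\bar D}{L_n}\Big)^2 .$$

**Theorem 3 (Lifetime Optimality).** *Assume (1). Let $(\mathbf D,\mathbf d)\in\Lambda$ with $d_k\in\Theta^k$ for all $k$, and let $\epsilon>0$. If $M\ge2(B+\omega\sum_k\lambda^kd_k)/\epsilon^2$, then the policy of Algorithm 1 uses at most $(1+\epsilon)C_{ab}$ bits per slot on each link and $(1+\epsilon)L_n$ bits in each cache. This holds under every request pattern, before rounding chunks to whole bits. If $\omega>0$, then also*

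$$\frac1M\sum_{i=1}^M\sum_k\lambda^k\theta^k(i)\ \le\ \sum_k\lambda^kd_k+\frac B\omega .\tag{8}$$

*Proof.* See Appendix C. ∎

With $\Theta^k=\{d_k\}$, the algorithm meets any lifetimes that some code can meet, given the margin $1+\epsilon$. With larger sets $\Theta^k$, it chooses the scaling from the demand. Since part $i$ arrives within $\theta^k(i)$ slots, (8) then bounds its demand-weighted chunk delay by the best achievable weighted sum of permitted lifetimes, plus $B/\omega$.

## 5. Analytical Evaluation

We first apply Theorem 1 to two small networks, and then test its assumptions.

**One link.** For a consumer behind a link of capacity $C$, condition (c) reads $\sum_k(D_k-s^k)^+/d_k\le C$. The cache should hold the most urgent bits. With no cache and equal video segments of lifetimes $d,d+1,\dots$, this is the harmonic bound of [11].

**Cuts must be combined.** Join a source $o$ to a relay $w$ with capacity $\gamma$, and join $w$ to consumers $u$ and $v$ with capacity $1/2$ each. All links are symmetric. Only $u$ and $v$ have caches, of size 1. There are two unit objects, with lifetimes 1 and 2.

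For any single set $S$, (2)–(3) can be satisfied however small $\gamma$ is. Jointly, the sets $\{u\}$ and $\{v\}$ force both caches to be devoted to the first object. The set $\{u,v,w\}$ then requires $\gamma\ge1/2$. By Theorem 1, no code avoids this requirement.

**Asymmetric relays.** Take the butterfly network of [4] with unit capacities, very small reverse capacities, no caches and lifetime 1. Coding delivers an object of size 2. A forest that avoids reverse links uses at least two of three particular links: the two source links and the middle link. Forests therefore deliver at most $3/2$ plus the total reverse capacity.

**Lifetimes that depend on the consumer.** Take a symmetric path $o,u,v$ with capacities 3 and 2 and no caches. An object of size 6 at $o$ has lifetime 2 at $u$ and lifetime 3 at $v$. The source cycles through a $[9,6]$ Reed–Solomon codeword at three symbols per slot, and $u$ relays two of every three. Both lifetimes are met.

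Without coding, and with requests in every slot, successive crossings of $(u,v)$ by any bit are $g\le3$ slots apart. Each needs a crossing of $(o,u)$ in the same slot, and $g=3$ needs another in between. The two links thus carry the bit at least $g$ times in $g$ slots. This requires total capacity 6, and only 5 is available.

**Consumer sets that depend on the object.** With unit lifetimes and no caches, this case contains multi-source multicast. Braverman and He [6] give undirected networks with $K$ sessions in which coding beats tree packing by a factor $\Omega(\log K)$. Making the links full duplex at most doubles the tree packing rate, so the gain remains unbounded.

**A fixed request pattern.** On one link without a cache, let two-bit objects $(a_1,a_2)$ and $(b_1,b_2)$ have lifetime 2. Suppose that the first is requested only in odd slots and the second only in even slots. Uncoded delivery needs 8 bits every four slots. Repeating

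$$(a_1,b_1),\qquad a_2\oplus b_1,\qquad(a_2,b_2),\qquad a_1\oplus b_2$$

serves all requests with 6 bits. Coding can therefore lower the load for a particular pattern even where it cannot improve the guarantee.

## 6. Conclusion

We determined which network-wide delay guarantees a cache network can offer when hop latency is negligible and the links at relays are symmetric. Interest suppression with static uncoded caching attains every guarantee that any code can attain. Scaling VIP counts by object lifetimes gives an algorithm for finding such policies. These results do not determine the optimal mean delay under light demand, or the region for consumers with different requirements.

## Appendix A: Proof of Theorem 1

Write $c\cdot C=\sum_{(a,b)}c_{ab}C_{ab}$, $p\cdot L=\sum_np_nL_n$ and $C(S)=\sum_{(a,b)\in in(S)}C_{ab}$. We show that (a), (b) and (c) are each equivalent to the price inequality

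$$\sum_k\frac{D_k}{d_k}\,\Phi_k(d_k)\ \le\ c\cdot C+p\cdot L\qquad\text{for all }c,p\ge0.\tag{9}$$

### A.1 One family of cuts for all objects

Let $\mathcal S$ be a laminar family of nonempty node sets, meaning that any two are nested or disjoint. Suppose that it contains $\mathcal N$ and all singletons, and carries weights $y_S\ge0$. The *children* of a set are its maximal proper subsets in $\mathcal S$. They partition it unless it is a singleton. Sums over sets range over $\mathcal S$. For $m\in S$, put

$$Y_S(m)=\sum_{T\subsetneq S:\ m\in T}y_T .$$

Given $p$ and $\theta$, define

$$\begin{aligned}\beta_S(\theta)&=\Big(\min_{m\in S}\big(p_m-Y_S(m)/\theta\big)\Big)^+,\\ \psi_S(\theta)&=\big(\beta_S(\theta)-y_S/\theta\big)^+,\\ y_S(\theta)&=\min\{y_S,\ \theta\beta_S(\theta)\}=\theta\big(\beta_S(\theta)-\psi_S(\theta)\big).\end{aligned}\tag{10}$$

One may read $\beta_S$ and $\psi_S$ as the cache price that remains before and after $S$ is charged. The function $\beta_S$ is nondecreasing in $\theta$. If $m$ lies in a child $T$ of $S$, then $Y_S(m)=Y_T(m)+y_T$. Hence

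$$\beta_{\{m\}}(\theta)=p_m,\qquad \beta_S(\theta)=\min_{T\text{ child of }S}\psi_T(\theta)\quad(|S|>1).\tag{11}$$

**Lemma 1.** *For every $c\ge0$ there is such a family, with $y_S=0$ whenever $S$ contains no consumer, for which*

$$\sum_Sy_S\,C(S)\le c\cdot C\tag{12}$$

*and, simultaneously for all $p\ge0$, all $k$ and all $\theta$,*

$$\Phi_k(\theta)\le\sum_{S\not\ni src(k)}y_S(\theta).\tag{13}$$

*Proof.* Let $\rho$ be the shortest-path distance under the symmetric lengths $c_{ab}+c_{ba}$. Then $\rho(a,b)\ge\ell(a,b)+\ell(b,a)$. Let $\delta(a,b)$ be the total weight of the sets that contain $b$ but not $a$.

*Construction.* Start with the singletons, all of weight zero. A *cluster* is a maximal set of the current family that contains a consumer. A relay in no cluster is *free*. We maintain

$$\delta(u,v)\le\ell(u,v)\quad\text{for }u,v\in\mathcal R,\tag{14}$$

$$\sum_{S\ni v}y_S\le\rho(v,m)\quad\text{for }v\in\mathcal R\text{ and free }m.\tag{15}$$

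A pair of consumers $(u,v)$ is *tight* if (14) holds with equality. It *enters* $T$ if $v\in T$ and $u\notin T$. Until $\mathcal N$ is a cluster, perform the first applicable step below. New sets have weight zero.

1. *Absorb.* If (15) holds with equality for $v$ and $m$, add $T\cup\{m\}$, where $T$ is the cluster of $v$. Call $v$ the *anchor* $\alpha(m)$ of $m$.
2. *Merge.* If every cluster is entered by a tight pair, following these pairs backward gives a directed cycle of at least two clusters. Add their union, and record the pairs on the cycle.
3. *Raise.* Take a cluster $T$ that no tight pair enters. Increase $y_T$ until a constraint in (14) or (15) involving $y_T$ holds with equality. Such a constraint exists because $T\ne\mathcal N$.

Steps 1 and 2 reduce the number of maximal sets, and between two such steps each cluster is raised at most once. So the process ends. The weight of a set is fixed once it ceases to be a cluster, and relay singletons keep weight zero.

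For a consumer $m$, put $\alpha(m)=m$. For any node $m$, let $S_m$ be the smallest set containing both $m$ and a consumer. This is $\{m\}$ for a consumer, and the set created at absorption for a relay. The sets containing $\alpha(m)$ that lie strictly inside $S_m$ have total weight $\rho(\alpha(m),m)$. Therefore

$$Y_S(\alpha(m))=\rho(\alpha(m),m)+Y_S(m)\qquad\text{for all }S\supseteq S_m.\tag{16}$$

*Proof of (12).* The left side equals $\sum_{(a,b)}C_{ab}\delta(a,b)$. On a link between consumers, $\delta(a,b)\le c_{ab}$ by (14). Every other link is symmetric by (1). Since $\rho(a,b)\le c_{ab}+c_{ba}$, it suffices to show

$$\delta(a,b)+\delta(b,a)\le\rho(a,b)\qquad(a\ne b).$$

Let $u=\alpha(a)$ and $v=\alpha(b)$. The sets $S_a$ and $S_b$ are distinct.

Suppose first that they are disjoint. A set containing $S_a$ contains $v$ exactly when it contains $b$. Hence $\delta(v,u)=\rho(u,a)+\delta(b,a)$, and likewise $\delta(u,v)=\rho(v,b)+\delta(a,b)$. The claim follows because, by (14),

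$$\delta(v,u)+\delta(u,v)\le\rho(u,v)\le\rho(u,a)+\rho(a,b)+\rho(b,v).$$

Otherwise, say $S_a\subsetneq S_b$. Then $b$ is a relay that was absorbed by a cluster containing $a$ and $u$, so $\delta(a,b)=0$. Just before that absorption, (15) gave $Y_{S_b}(u)\le\rho(u,b)$. By (16),

$$\delta(b,a)=Y_{S_b}(a)=Y_{S_b}(u)-\rho(u,a)\le\rho(u,b)-\rho(u,a)\le\rho(a,b).$$

*Arborescences inside a set.* Put $w(S)=\sum_{T\subsetneq S}y_T$. We claim that for each consumer $v\in S$ there is an arborescence on $S\cap\mathcal R$, rooted at $v$, whose cost under $\ell$ is

$$w(S)-Y_S(v).\tag{17}$$

We use induction. The claim is trivial for a singleton. An absorption changes neither the consumers nor the value of (17).

Now let $S$ be formed by a merge. The recorded pair $(u',v')$ entering a child $T$ is tight, so it costs $Y_T(v')+y_T$. Together with the arborescence of $T$ rooted at $v'$, it attaches all consumers of $T$ to the preceding child, at cost

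$$w(T)+y_T.\tag{18}$$

Attach in this way every child except the one containing $v$. In that child, use the arborescence rooted at $v$. The total cost is (17).

*Proof of (13).* Fix $p$, $k$ and $\theta$, and put

$$\Gamma(S)=\sum_{T\subseteq S:\ src(k)\notin T}y_T(\theta).$$

Call a set containing a consumer *closed* if it contains $src(k)$ or has $\psi_S(\theta)=0$, and *open* otherwise. If $S$ is open, (11) gives $\psi_T(\theta)>0$ for all $T\subseteq S$. Then $y_T(\theta)=y_T$ for these sets, and $\Gamma(S)=w(S)+y_S$.

We show by induction that the consumers of a closed set $S$ have a supply plan of cost at most $\Gamma(S)$. Since $\mathcal N$ is closed, this proves (13).

Suppose that $S$ has a closed child. If $S$ was formed by absorption, use the plan of that child. If it was formed by a merge, use the plans of all closed children, and attach each open child $T$ to its predecessor on the cycle. By (18), this attachment costs $\Gamma(T)$. No cycle arises, because a closed child is never attached. The total cost is at most $\Gamma(S)$.

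Suppose instead that $S$ has no closed child, which includes the case of a singleton. Every child is open or is a relay singleton of weight zero. Therefore

$$\Gamma(S)=w(S)+\mathbf 1[src(k)\notin S]\,y_S(\theta).$$

By (17), it suffices to find a consumer $v\in S$ with $\pi_v\le Y_S(v)+\mathbf 1[src(k)\notin S]\,y_S(\theta)$.

If $src(k)\in S$, take $v=\alpha(src(k))$. Then $\pi_v\le\rho(v,src(k))\le Y_S(v)$ by (16).

Otherwise $\psi_S(\theta)=0$, so $y_S(\theta)=\theta\beta_S(\theta)\ge\theta p_m-Y_S(m)$, where $m$ attains the minimum in (10). For $v=\alpha(m)$, (16) gives

$$\pi_v\le\theta p_m+\rho(v,m)\le y_S(\theta)+Y_S(m)+\rho(v,m)=y_S(\theta)+Y_S(v).\qquad∎$$

### A.2 The entropy bound

**Lemma 2.** *Fix a policy, a distribution of $U$, and positive integers $h_k$. Suppose that for every consumer $n$, object $k$ and slot $t$, there is an estimate of $W_k$ from the view of $n$ over $h_k$ slots from $t$. Suppose that for each $(n,k)$ the time average of the error probabilities has limit superior at most $\zeta$. Then, with $\hat D_k=((1-\zeta)D_k-1)^+$,*

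$$\sum_k\frac{\hat D_k}{h_k}\,\Phi_k(h_k)\le c\cdot C+p\cdot L\qquad\text{for all }c,p\ge0.$$

*Proof.* Take the family of Lemma 1, and number the objects so that $h_1\le\dots\le h_K$. For a set $S$, use the following notation.

- $Z_S(t)$ is the list of cache contents in $S$ at the start of slot $t$.
- $X_S(t,h)$ is the list of messages on $in(S)$ in slots $t,\dots,t+h-1$.
- $\Omega_S^j$, for $0\le j\le K$, consists of $U$, the objects $W_1,\dots,W_j$, and all objects whose source lies in $S$.

By induction over rounds, the triple $(\Omega_S^0,Z_S(t),X_S(t,h))$ determines everything that the nodes of $S$ receive or store during these $h$ slots.

Let $\langle\cdot\rangle$ be the limit of averages over $t=1,\dots,T$ along a subsequence of $T$ on which all the averages below converge. Such a subsequence exists by boundedness and diagonalization. Shifting $t$ by a constant does not change these limits. Define

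$$z_S^j=\big\langle H(Z_S(t)\mid\Omega_S^j)\big\rangle,\qquad g_S^j(h)=\big\langle H(X_S(t,h)\mid Z_S(t),\Omega_S^j)\big\rangle,$$

$$\sigma_S^k=z_S^{k-1}-z_S^k,\qquad \xi_S^k=\frac{g_S^{k-1}(h_k)-g_S^k(h_k)}{h_k}.$$

Both $\sigma_S^k$ and $\xi_S^k$ are nonnegative, since conditioning cannot increase entropy.

*Decoding.* Let $S$ contain a consumer but not $src(k)$. Then $W_k$ is independent of $\Omega_S^{k-1}$, and the triple above determines the view of that consumer. The chain rule and Fano's inequality give

$$\sigma_S^k+h_k\xi_S^k=\big\langle I(W_k;Z_S(t),X_S(t,h_k)\mid\Omega_S^{k-1})\big\rangle\ge\hat D_k.\tag{19}$$

*Links.* For $h\ge1$, the triple also determines $Z_S(t+1)$. Hence

$$\begin{aligned}g_S^j(h+1)-g_S^j(h)&=\big\langle H(X_S(t+h,1)\mid X_S(t,h),Z_S(t),\Omega_S^j)\big\rangle\\&\le\big\langle H(X_S(t+h,1)\mid X_S(t+1,h-1),Z_S(t+1),\Omega_S^j)\big\rangle\\&=g_S^j(h)-g_S^j(h-1).\end{aligned}$$

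So $g_S^j$ is concave, with $g_S^j(0)=0$ and $g_S^j(1)\le C(S)$. It follows that $g_S^j(h)/h$ is nonincreasing in $h$. In particular, $g_S^k(h_{k+1})/h_{k+1}\le g_S^k(h_k)/h_k$, and summing over $k$ gives

$$\sum_k\xi_S^k\le\frac{g_S^0(h_1)}{h_1}\le C(S).\tag{20}$$

*Caches.* A set may know more about an object than its children do separately, so $\sigma_S^k$ need not be subadditive in $S$. Its tail sums are subadditive, however. Indeed, $z_S^K=0$, so $z_S^j=\sum_{k>j}\sigma_S^k$. Also, $\Omega_S^j$ includes $\Omega_T^j$ for each child $T$, so

$$z_S^j\le\sum_{T\text{ child of }S}z_T^j\qquad(|S|>1).$$

For any numbers $0=a_0\le a_1\le\dots\le a_K$, we have $\sum_ka_k\sigma_S^k=\sum_{j=0}^{K-1}(a_{j+1}-a_j)z_S^j$. This weighted sum is therefore subadditive too.

Take $a_k=\beta_S(h_k)$, which is nondecreasing in $k$. By (11), $a_k\le\psi_T(h_k)$ for every child $T$. Thus

$$\sum_k\beta_S(h_k)\sigma_S^k\le\sum_{T\text{ child of }S}\ \sum_k\psi_T(h_k)\sigma_T^k\qquad(|S|>1).$$

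For $S=\{m\}$, the left side equals $p_mz_{\{m\}}^0\le p_mL_m$. Add these inequalities over all $S$. Each set is a child at most once, and $\beta_S(h)-\psi_S(h)=y_S(h)/h$. We obtain

$$\sum_S\sum_k\frac{y_S(h_k)}{h_k}\,\sigma_S^k\le p\cdot L.\tag{21}$$

*Combining the bounds.* Sets without a consumer have weight zero, and $y_S(h_k)\le y_S$. Applying (13), then (19), then (20) and (21), we get

$$\begin{aligned}\sum_k\frac{\hat D_k}{h_k}\Phi_k(h_k)&\le\sum_k\sum_{S\not\ni src(k)}y_S(h_k)\frac{\hat D_k}{h_k}\\&\le\sum_S\sum_ky_S(h_k)\Big(\xi_S^k+\frac{\sigma_S^k}{h_k}\Big)\\&\le\sum_Sy_S\,C(S)+p\cdot L.\end{aligned}$$

The lemma follows from (12). ∎

### A.3 The equivalences

*(a) implies (9).* Let every consumer request every object in every slot. Apply Lemma 2 to the scaled network of Definition 1, with $h_k=d_k$ and $\zeta=\epsilon$. Divide by $\nu$, let $\nu\to\infty$, and then let $\epsilon\to0$.

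*(c) implies (9).* Take the family of Lemma 1. Summing (10) along the chain of sets containing a node $m$, and using (11), gives $\sum_{S\ni m}y_S(d_k)\le d_kp_m$. Multiply (3) by $y_S(d_k)/d_k$ and sum over the sets of the family to which it applies. By (13),

$$\frac{D_k}{d_k}\Phi_k(d_k)\le\sum_mp_ms_m^k+\sum_Sy_S\sum_{(a,b)\in in(S)}x_{ab}^k .$$

Now sum over $k$ and use (2) and (12).

*(9) implies (b) and (c).* A choice of one forest for each object, with period $d_k$, gives a vector of link and cache loads. Let $\mathcal P$ be the set of vectors that dominate a convex combination of these finitely many vectors. It is closed, convex and upward closed.

If $(C,L)\notin\mathcal P$, a separating hyperplane gives prices $c,p\ge0$ at which every choice costs more than $c\cdot C+p\cdot L$. By (5), some choice costs at most $\sum_kD_k\Phi_k(d_k)/d_k$. This contradicts (9), so $(C,L)\in\mathcal P$.

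Divide the objects into parts in the proportions of a convex combination that $(C,L)$ dominates. In the setting of Definition 1, rounding chunks to whole bits adds $O(1)$ load to each resource in use. Each such resource has slack proportional to $\epsilon\nu$, so the policy is feasible for large $\nu$. This proves (b).

Let $x^k$ and $s^k$ be the loads of object $k$ in the same convex combination. If $S$ contains a consumer but not $src(k)$, then every forest has a caching node in $S$ or a link entering $S$. This gives (3), and hence (c).

Finally, (b) implies (a) by definition. ∎

## Appendix B: Proof of Theorem 2

Fix a consumer $n$ and an object $k$. Put $q=q_n^k$ and $\tau=\lceil\ln(1/\eta)/q\rceil$, so that $d_k+\tau-1\le d_k'$.

We estimate $W_k$ from the view of $n$ over $d_k'$ slots from $t$. Find the first slot $t'\in[t,t+\tau)$ with a request for $k$ at $n$, and output the estimate of that user. This is possible because our view determines $Z_n(t')$ and covers the user's slots. If there is no such request, output anything.

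An error requires that $[t,t+\tau)$ contain no request or contain a missed slot. The limit superior of the time-average error probability is therefore at most

$$(1-q)^\tau+\tau\eta q\ \le\ \eta+\eta\big(\ln\tfrac1\eta+1\big).$$

Lemma 2 now gives (9) for $(\mathbf D',\mathbf d')$. By Appendix A.3, this pair lies in $\Lambda$. ∎

## Appendix C: Proof of Theorem 3

Let $r$ range over the links and the caches of positive size. Write (7) as $V_r(i+1)=(V_r(i)+u_r(i)-1)^+$, and put $E(i)=\frac12\sum_rV_r(i)^2$. Each $u_r(i)$ lies between zero and $\bar D$ divided by the capacity of $r$. Squaring the update gives

$$E(i+1)-E(i)\le B+\sum_rV_r(i)u_r(i)-\sum_rV_r(i).$$

At the prices of iteration $i$, we have $\sum_rV_r(i)=c\cdot C+p\cdot L$, with the convention $\infty\cdot0=0$. Inequality (9) remains valid under this convention, because $\Phi_k$ no longer depends on $p_n$ once $p_n$ exceeds every path price.

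By Appendix A, $(\mathbf D,\mathbf d)$ satisfies (9). Using (5), (6) and (9) in turn,

$$\begin{aligned}\omega\sum_k\lambda^k\theta^k(i)+\sum_rV_r(i)u_r(i)&\le\sum_k\Big(\omega\lambda^k\theta^k(i)+\frac{D_k\Phi_k(\theta^k(i))}{\theta^k(i)}\Big)\\&\le\sum_k\Big(\omega\lambda^kd_k+\frac{D_k\Phi_k(d_k)}{d_k}\Big)\\&\le\omega\sum_k\lambda^kd_k+\sum_rV_r(i).\end{aligned}$$

Add this to the drift bound and sum over $i$. Since $E(1)=0$,

$$E(M+1)+\omega\sum_{i=1}^M\sum_k\lambda^k\theta^k(i)\le M\Big(B+\omega\sum_k\lambda^kd_k\Big).$$

Dropping the first term on the left gives (8). Dropping the second gives $V_r(M+1)\le\epsilon M$ for every $r$, by the choice of $M$.

The update also implies $V_r(M+1)\ge\sum_i(u_r(i)-1)$. Hence $\frac1M\sum_iu_r(i)\le1+\epsilon$. This average bounds the fraction of resource $r$ that the forest policy uses in any slot. ∎
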